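# RC-OEL: Near-Optimal Online Ensemble Learning With Mixed Feedback Under Recurring Concept Drift

Claude

*Autonomous unpublished manuscript*

**Abstract—** A safety assessment model often learns only whether its prediction was correct, receives few full labels, and faces operating conditions that recur. Consider $N$ base classifiers, $K$ classes, $T$ rounds, and a benchmark that alternates among $M$ classifiers over $S$ segments. Without full labels, the known regret bound is $\tilde O(\sqrt{SKT})$, which charges for all $K$ classes at every drift. We show that this charge need only be paid once per concept. If the stream and the advice are fixed in advance, $S$ and $M$ are known, and each sample has one correct class, the proposed RC-OEL has regret $\tilde O(\sqrt{M(S+K)T}+SK)$, where $\tilde O$ hides powers of $\ln(NT)$. For sufficiently large $T$ and $N$, we determine the minimax regret up to such factors at every full-label rate, both for randomly arriving labels and for requested labels. The two rates can differ by a factor of order $S$. The single-label structure is essential. If arbitrarily many classes may be correct, no learner attains the above bound, and ensembles that choose their weights before seeing the current advice gain at most logarithmic factors from recurrence.

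## I. Introduction

A dynamic system tends to revisit a small number of operating conditions. A submersible, for example, passes through the same depth ranges repeatedly, and a classifier that has become inaccurate may later be the best one again. Remembering it matters most when supervision is weak. An operator can confirm or reject a predicted safety level quickly, but can supply the true level only occasionally.

Hu *et al.* [1] formalized this situation as online ensemble learning with mixed feedback: the label arrives with probability $\rho$, and otherwise only the correctness of the prediction is revealed. Their PB-OEL framework combines Hedge and EXP4 [2], and handles drift by resetting its weights periodically. Replacing the resets by fixed share [3] gives regret $\tilde O(\sqrt{SKT})$ against $S$ segments. Both mechanisms forget, so their bounds pay for a new search over the classes after each drift.

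With full labels, Bousquet and Warmuth [4] showed how to remember a small set of experts. Zheng *et al.* [5] observed that the direct bandit version of this method saves only logarithmic factors. They obtained a $T^{2/3}$-type bound for sparse multi-armed bandits, and Azizi *et al.* [6] studied bandits with few optimal arms. Both works compete with fixed arms, and treating each classifier as an arm makes their bounds polynomial in $N$. There was also reason to doubt that having a single correct class would help. Sparse rewards do not improve the worst-case switching regret [5], and they save at most logarithmic factors in the static regret of large ensembles [7].

This paper determines what memory and full labels are worth under recurring drift, for streams and advice that do not react to the ensemble. The main contributions are as follows:

1. A recurring-concept online ensemble learning framework, RC-OEL, is proposed. On single-label streams its regret is $\tilde O(\sqrt{MST}+\sqrt{MKT}+SK)$ without any full labels. For constant $M$, $S\ge K$ and $T\ge SK^2$, this is the full-information rate up to logarithmic factors.
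2. For large $T$ and $N$, the single-label minimax regret is determined for every $\rho$, up to logarithmic factors. Random labels cap the cost of discovering the concepts at $S/\rho$, whereas requested labels cap it at $M/\rho$.
3. The improvement is shown to be specific to sparse rewards. With general rewards, no full labels and large $T$ and $N$, every learner has regret $\Omega(S^{1/4}\sqrt{KT})$ already for $M=2$. For weighted ensembles, the rate is determined for every number of correct classes.

Section II formulates the problem and Section III presents RC-OEL. Section IV establishes optimality, and Section V concludes. The study is theoretical, and all proofs are in the Appendix.

## II. Problem Formulation

### A. Assessment Under Mixed Feedback

In round $t\le T$, each base classifier, or *expert*, $n\le N$ gives a probability vector $\xi_n(t)$ over $K\ge2$ classes. The set $Y_t$ of correct classes has size at most $\sigma$, where $1\le\sigma\le K$. Ordinary classification has $\sigma=1$, and $\sigma=K$ allows arbitrary binary rewards. For a vector $u$, write $u(Y)=\sum_{k\in Y}u^k$. The reward of expert $n$ is $g_t(n)=\xi_n(t)(Y_t)$.

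The learner sees the advice, predicts $a_t$, and learns whether $a_t\in Y_t$. In a *labeled* round it then also sees $Y_t$. We consider two models.

- **Passive labels**, as in [1]. Each round is labeled independently with probability $\rho$, and this is announced before the prediction.
- **Active labels.** When predicting, the learner decides whether the round is labeled. On every stream it may request at most $\rho T$ labels in expectation.

The stream is *oblivious*: all $\xi_n(t)$ and $Y_t$ are fixed in advance. This covers base classifiers trained online on data that do not depend on the ensemble's run. It does not cover training them on the ensemble's own feedback, as is done in [1].

### B. Ensemble Learning With Recurring Concepts

Let $S\ge3$ and $2\le M\le S\le T$. A *benchmark* is a sequence $n_1,\dots,n_T$ with at most $S$ constant segments and at most $M$ distinct experts. The regret is

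$$
R=\max_{(n_t)}\sum_{t=1}^T g_t(n_t)-\mathbb E\sum_{t=1}^T\mathbf 1\{a_t\in Y_t\}.
$$

Thus the expected accuracy equals that of the best benchmark minus $R/T$. The learner knows $T,S,M,\sigma,\rho$, but not the benchmark's experts or switching times. Let $R^\star_{\rm pas}$ and $R^\star_{\rm act}$ be the minimax regrets in the two models.

A *weighted ensemble* is a learner that, before seeing the current advice, randomly chooses an expert to follow or a fixed class to predict. EXP4, PB-OEL and all algorithms below have this form.

Put $\Lambda=\lceil10\ln(2NT)\rceil$, $M'=\min\{M,K\}$ and $\sigma_\rho=\min\{\sigma,1/\rho\}$, with $1/0=\infty$. The letters $c,C$ denote positive absolute constants. We write $R\asymp F$ if $c\Lambda^{-3}F\le R\le C\Lambda^7F$.

## III. Recurring-Concept Online Ensemble Learning Framework

RC-OEL keeps distributions over the experts as its memory. An *incumbent* tracks small pools sampled from the memory. Occasional *audits* compare all $N$ experts with the incumbent and promote those that beat it. Experts that are only briefly good may dilute the memory. However, the more memory they occupy, the more a *challenger* earns by sampling them, and these earnings cancel the cost of the dilution.

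Learning a small pool appears in [6], and dyadic windows are standard [8]. Zhang [9] uses the gains of interval subroutines over a main learner to adapt to an unknown number of switches, which is related to the role of our challenger.

The *probing* version of RC-OEL uses no labels and has $\kappa=K$. The *querying* version is for active labels with $\sigma=1$ and $\rho>0$, and has $\kappa=0$. Set

$$
\eta=\frac1{16\Lambda^2}\min\Big\{\sqrt{\frac{S}{(M+\sigma)T}},\frac1\kappa\Big\},\qquad r=\frac{48\Lambda}{\eta},\qquad m=192M\Lambda^3 .
$$

The audit probability is $\theta=\min\{1,\sqrt{M/(KT)}/\eta\}$ for probing and $\theta=\min\{1,\rho/(2\Lambda\eta)\}$ for querying. Let $\Delta\le T$ be the largest power of two with

$$
\eta^2\Delta\,(m+24\sigma\Lambda)\le1. \tag{1}
$$

The value $\Delta=1$ always satisfies (1).

We assume that $T$ is a power of two, by appending simulated rounds with $Y_t=\emptyset$. This at most doubles $T$. We also assume $r\le T$ and $\Lambda m\le T$, since otherwise the bounds of Theorem 1 exceed $T$.

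A *window* of scale $j$ is an interval $\{i2^j+1,\dots,(i+1)2^j\}\subseteq\{1,\dots,T\}$ with $2^j\le\Delta$. There are fewer than $\Lambda$ scales and fewer than $2T$ windows.

### A. Weight Allocation Strategy

The incumbent and the challenger are copies of the following *tracker*, a form of fixed share [3] with implicit exploration [10]. It has $D\le\Lambda m$ slots with weights $q_t$, initially uniform. Slot $i$ holds a class distribution $u_{t,i}$ determined by the stream and the past. Write $\bar u_t=\sum_iq_t(i)u_{t,i}$.

The tracker controls each round with probability $1/4$. It then draws $i\sim q_t$ and predicts from $u_{t,i}$. If the prediction is wrong, it sets $f_t(i)=q_t(i)/(q_t(i)+4\eta)$. Every other factor $f_t(\cdot)$ equals $1$. In every round it updates

$$
q_{t+1}(i)=\Big(1-\frac1T\Big)\frac{q_t(i)f_t(i)}{\bar f_t}+\frac1{TD},\qquad \bar f_t=\sum_iq_t(i)f_t(i).
$$

**Lemma 1.** With probability at least $1-T^{-4}$, every interval $I$ and slot $i$ satisfy

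$$
\sum_{t\in I}\big(u_{t,i}(Y_t)-\bar u_t(Y_t)\big)\le r/16+4\eta\Lambda m|I|.
$$

*Proof:* See Appendix A. ∎

### B. Update Strategy for the Memory

Let $b_t$ be the incumbent's distribution $\bar u_t$. Define the advantage of expert $n$ by

$$
d_t(n)=g_t(n)-b_t(Y_t),\qquad A_I(n)=\sum_{t\in I}d_t(n).
$$

A window $J$ is *critical* for $n$ if $A_J(n)\ge r$ and $A_{J'}(n)<r$ for every window $J'\subsetneq J$.

An audit must recognize critical windows for all experts at once. It does so by following each expert with a probability that grows exponentially in that expert's empirical variance. Variance-controlling exploration with elimination originates in stochastic contextual bandits [11], and sparsity is exploited in [7], [12].

An audit of $J$ controls each round of $J$ with probability $1/(2\Lambda)$. Initially all experts are *live*, with *stakes* $z_n=\eta^2|J|/N$. The audit divides its probability among the following disjoint events. The stated probabilities are not conditioned on the audit having control.

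- For each live $n$, with probability $z_n$ it predicts from $\xi_n(t)$.
- When probing, it predicts each class with probability $\eta$. When querying, with probability $\eta$ it predicts from $b_t$ and requests the label.
- With its remaining probability, it predicts from $b_t$ and ignores the feedback.

A class is *confirmed* if an event of the first two kinds shows it to be correct. At most one class is confirmed per round, and $k\in Y_t$ is confirmed with probability

$$
p_t^k=\eta+\sum_{n\text{ live}}z_n\xi_n^k(t).
$$

Let $X_t(n)=\xi_n^k(t)/p_t^k$ if $k$ is confirmed, and $X_t(n)=0$ if no class is. Let $\hat b_t=4$ if the incumbent controls round $t$ and is correct, and $\hat b_t=0$ otherwise. Starting from $\hat A(n)=0$, each live expert is updated by

$$
\hat A(n)\leftarrow\hat A(n)+X_t(n)-\hat b_t,\qquad z_n\leftarrow z_n\big(1+\eta^2X_t(n)^2\big).
$$

An expert ceases to be live once $|\hat A(n)|>2\Lambda r$. If the sum of all $N$ stakes exceeds $1/(4\Lambda)$, the audit aborts, so the probabilities above are always feasible. At the end of $J$, the audit *flags* the set $F_J$ of live experts with $\hat A(n)\ge3r/4$. If the audit aborted or was not run, $F_J=\emptyset$.

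**Lemma 2.** Condition on the history before $J$ and on $J$ being audited.

1. With probability at least $1-T^{-4}$, every expert for which $J$ is critical is flagged, and every flagged expert has $A_J(n)\ge r/2$.
2. Compared with predicting from $b_t$, the audit loses at most $\eta|J|(\kappa+600\sigma\Lambda^2)$ expected reward.

*Proof:* See Appendix B. ∎

### C. Overall Procedure of RC-OEL

**Algorithm 1.** Keep one memory distribution over the experts for each scale, initially uniform. Give both trackers $m$ slots per scale. Give the challenger one further slot, which always holds $b_t$.

1. When a window $J$ begins, let $w_J$ be the memory of its scale. Fill both trackers' slots of that scale with independent samples from $w_J$. Each slot holds its expert's advice throughout $J$. Independently, audit $J$ with probability $\theta$.
2. In each round, draw the controller independently. It is the incumbent with probability $1/4$, the challenger with probability $1/4$, and each scale with probability $1/(2\Lambda)$. A chosen scale passes control to its running audit. In all remaining cases, predict from $b_t$ and ignore the feedback.
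3. When $J$ ends, double the weights of the experts in $F_J$ in the memory of its scale, and normalize.

**Theorem 1.** On every oblivious stream, the following hold.

1. The probing version uses no labels and satisfies
$$
R\le C\Lambda^7\big(\sqrt{(M+\sigma)ST}+\sqrt{MKT}+SK\big).
$$
2. If $\sigma=1$, the querying version requests at most $\rho T$ labels in expectation and satisfies
$$
R\le C\Lambda^7\big(\sqrt{MST}+M/\rho\big).
$$

*Proof:* See Appendix C. ∎

## IV. Optimality and Comparison

### A. Single-Label Streams

When labels are plentiful or $M\ge K$, memory is unnecessary. The standard analysis of EXP4 with fixed share covers these cases.

**Proposition 1.** With passive labels, a weighted ensemble achieves

$$
R\le C\Lambda\big(\sqrt{\sigma_\rho ST}+\min\{S/\rho,\sqrt{SKT}\}\big).
$$

*Proof:* See Appendix D. ∎

**Theorem 2.** Let $\sigma=1$ and $\rho\in[0,1]$. If $N\ge K$ and $T\ge SK^2$, then

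$$
R^\star_{\rm act}\asymp\sqrt{ST}+\underbrace{\min\Big\{\frac S\rho,\sqrt{M'ST}\Big\}}_{\text{Tracking}}+\underbrace{\min\Big\{\frac M\rho,\sqrt{MKT}\Big\}}_{\text{Discovery}}. \tag{2}
$$

If $T\ge(SK)^{C\ln S}$ and $N\ge T^{C\ln S}$, then

$$
R^\star_{\rm pas}\asymp\sqrt{ST}+\min\Big\{\frac S\rho,\ \sqrt{M'ST}+\sqrt{MKT}\Big\}. \tag{3}
$$

Both lower bounds hold for all learners and lose only absolute constants.

*Proof:* See Appendix E. ∎

At the smallest $T$ and $N$ allowed in (3), $\Lambda$ is polylogarithmic in $SK$. The theorem therefore identifies the polynomial dependence on every parameter.

The timing of labels matters. Take $M=2$, $K=S^3$ and $\rho=(ST)^{-1/2}$. Up to logarithmic factors, $\sqrt{T/S}$ requested labels give the full-information regret $\sqrt{ST}$, while the same number of random labels leaves regret $S\sqrt{ST}$. RC-OEL obtains this gain by concentrating its requests in randomly chosen windows.

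### B. Streams With Several Correct Classes

**Theorem 3.** Consider passive labels and $T,N\ge(SK)^C$. Already for $M=2$:

1. every learner has $R\ge cS^{1/4}\sqrt{\sigma_\rho T}$ on some stream;
2. every weighted ensemble has $R\ge c\sqrt{\sigma_\rho ST}/\ln^3S$ on some stream.

*Proof:* See Appendix F. ∎

For $\rho=0$, $M=2$ and $S=K$, classification has regret $\tilde O(\sqrt{KT})$, whereas general rewards force $\Omega(K^{3/4}\sqrt T)$. Hence the single-label bound cannot follow from any result for general bandits with expert advice.

**Corollary 1.** Under the conditions of (3), for every $\sigma$ and $\rho$, the minimax regret of weighted ensembles with passive labels is

$$
\asymp\sqrt{\sigma_\rho ST}+\min\big\{S/\rho,\ \sqrt{M'ST}+\sqrt{MKT}\big\}.
$$

*Proof:* See Appendix F. ∎

### C. Comparative Evaluation

Table I compares regret bounds for $\sigma=1$, $\rho=0$ and constant $M$, omitting logarithmic factors. The first row follows from Corollary 1 of [1] by charging one restart period per switch and optimizing the period.

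**Table I. Regret under recurring drift**

| Method | Experts allowed | Regret |
|---|---|---|
| PB-OEL weighting [1] | arbitrary | $(SK)^{1/3}T^{2/3}$ |
| EXP4 with fixed share or past posteriors [2]–[4] | arbitrary | $\sqrt{SKT}$ |
| Zheng *et al.* [5] | $K$ fixed arms | $S^{1/3}T^{2/3}+K^3$ |
| Azizi *et al.* [6] | $K$ fixed arms, piecewise stochastic | $\min_{S'\ge S}\{\sqrt{S'T}+T(K/S')^{1/3}\}$ |
| **RC-OEL** | arbitrary | $\sqrt{ST}+\sqrt{KT}+SK$ |

## V. Conclusion

On oblivious single-label streams with a long horizon, an ensemble needs to pay for exploring the classes only once per concept. For large ensembles, we have determined the resulting minimax regret under both passive and active labels, up to powers of $\ln(NT)$ that we have not optimized. Open questions include the rates at short horizons, adaptation to unknown $S$ and $M$, and base classifiers trained on the ensemble's feedback. The rate of unrestricted learners when $\sigma$ is large also remains open.

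## Appendix

Throughout, $\mathbb E_t$ denotes expectation given everything that precedes the random draws of round $t$.

### A. Proof of Lemma 1

Let $c_t(i)=1-u_{t,i}(Y_t)$ and $\bar c_t=1-\bar u_t(Y_t)$. Slot $i$ is penalized with probability $q_t(i)c_t(i)/4$. Using $q^2/(q+x)\ge q-x$, we get

$$
\mathbb E_t\frac1{f_t(i)}=1+\eta c_t(i),\qquad
\mathbb E_t\bar f_t=1-\eta\sum_i\frac{c_t(i)q_t(i)^2}{q_t(i)+4\eta}\le1-\eta\bar c_t+4\eta^2D .
$$

Apply Markov's inequality to the corresponding supermartingales. Outside an event of probability $(D+1)T^2e^{-\Lambda}\le T^{-4}$, all $I$ and $i$ satisfy

$$
\prod_{t\in I}\frac1{f_t(i)}\le e^{\Lambda+\eta\sum_Ic_t(i)},\qquad
\prod_{t\in I}\bar f_t\le e^{\Lambda-\eta\sum_I\bar c_t+4\eta^2D|I|}.
$$

Weights lie in $[1/(TD),1]$, and $(1-1/T)^T\ge1/4$. The update therefore gives $\prod_I\bar f_t/f_t(i)\ge1/(4TD)\ge e^{-\Lambda}$. Combining the three inequalities yields $\sum_I(\bar c_t-c_t(i))\le3\Lambda/\eta+4\eta D|I|$. Finally, $3\Lambda/\eta=r/16$. ∎

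### B. Proof of Lemma 2

Write $\ell=|J|$. By (1), $\sigma\eta^2\ell\le1/(24\Lambda)$.

*Total stake.* When $k$ is confirmed, the total stake grows by

$$
\eta^2\sum_{n\text{ live}}z_n\big(\xi_n^k(t)/p_t^k\big)^2\le\eta^2/p_t^k\le\eta .
$$

This happens with probability $p_t^k$, and only for $k\in Y_t$. The increment $V_t$ thus satisfies $\mathbb E_tV_t\le\sigma\eta^2$, so the expected final total is at most $2\sigma\eta^2\ell$.

Since $e^x\le1+2x$ on $[0,1]$, we also have $\mathbb E_te^{V_t/\eta}\le e^{2\sigma\eta}$. Except with probability $e^{-\Lambda}$, the total is therefore at most $3\sigma\eta^2\ell+\eta\Lambda<1/(4\Lambda)$, and the audit does not abort.

*Estimation error.* Fix $n$, and consider the rounds in which it is live and the audit is running. We have $\mathbb E_tX_t(n)=g_t(n)$ and $0\le\eta X_t(n)\le1$. The stake starts above $1/(NT^2)$ and never exceeds $1$. Since $1+x\ge2^x$ on $[0,1]$,

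$$
\sum_t\eta^2X_t(n)^2\le\log_2(NT^2)\le\Lambda. \tag{4}
$$

The inequality $e^{x-x^2}\le1+x$ for $|x|\le1/2$ shows that, for either sign,

$$
\exp\sum_t\Big(\pm\frac\eta2\big(X_t(n)-g_t(n)\big)-\frac{\eta^2}4X_t(n)^2\Big)
$$

is a supermartingale. By Ville's maximal inequality and (4), all partial sums of $X_t(n)-g_t(n)$ have absolute value at most $5\Lambda/(2\eta)$, except with probability $2e^{-\Lambda}$.

By the maximal Azuma–Hoeffding inequality, all partial sums of $\hat b_t-b_t(Y_t)$ have absolute value at most $\sqrt{8\ell\Lambda}\le\Lambda/(2\eta)$, except with probability $2e^{-\Lambda}$.

We obtain an event $G$ of probability at least $1-(2N+3)e^{-\Lambda}\ge1-T^{-4}$. On $G$ there is no abort, and every computed $\hat A(n)$ is within $r/16$ of the true advantage on the corresponding prefix of $J$.

*Part 1.* On $G$, a flagged expert has $A_J(n)\ge3r/4-r/16\ge r/2$.

Now let $J$ be critical for $n$. Its two halves give $A_J(n)<2r$. Each proper prefix or suffix is a union of at most $\Lambda$ proper subwindows, so its advantage is at most $\Lambda r$. Since $A_J(n)\ge0$, every prefix has advantage in $[-\Lambda r,\Lambda r]$. On $G$, expert $n$ therefore stays live and ends with $\hat A(n)\ge15r/16$.

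*Part 2.* Let $z_{n,t}$ be the stake at the start of round $t$. Relative to $b_t$, the conditional expected gain of a running audit is at least

$$
-\kappa\eta+\sum_{n\text{ live}}z_{n,t}d_t(n).
$$

Work on $G$, and let $\tau$ be the last round that $n$ enters live. Every prefix ending by $\tau$ has absolute advantage at most $2\Lambda r+r/16+1\le3\Lambda r$. Stakes are nondecreasing. Taking the stake before $J$ to be $0$ and summing by parts,

$$
\sum_{t\le\tau}z_{n,t}d_t(n)=\sum_{u\le\tau}(z_{n,u}-z_{n,u-1})A_{[u,\tau]}(n)\ge-6\Lambda r\,z_{n,\tau}.
$$

Outside $G$, the sum over all experts and rounds is at least $-\ell$. The expected loss is thus at most $\kappa\eta\ell+12\Lambda r\sigma\eta^2\ell+\ell T^{-4}$. Substituting $r\eta=48\Lambda$ and using $\eta\ge1/T$ proves the claim. ∎

### C. Proof of Theorem 1

The information flow in Algorithm 1 gives two independence properties.

- **(I1)** Given the history before $J$, the decision to audit $J$ is independent of $(b_t)_{t\in J}$. That audit affects other components only through the memory update after $J$.
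- **(I2)** Given the entire evolution of the incumbent, audits and memories, the challenger's samples for $J$ are independent draws from $w_J$. No other component reads the challenger's samples or feedback.

Define

$$
\delta_J=w_J\big(\{n:A_J(n)\ge r/2\}\big),\qquad\Gamma=\sum_J\mathbb E\delta_J,
$$

where the sum is over all windows. We bound the incumbent's regret in terms of $\Gamma$, and then show that the challenger recovers this term.

*Step 1 (Counting critical windows).* The update after $J$ multiplies the memory weight of $n$ by $2^{\mathbf 1\{n\in F_J\}}/(1+w_J(F_J))$. This weight starts at $1/N$ and never exceeds $1$. Summing over the windows of one scale gives

$$
\ln2\sum_J\mathbf 1\{n\in F_J\}\le\ln N+\sum_Jw_J(F_J).
$$

By (I1) and Lemma 2,

$$
\mathbb P(n\in F_J)\ge\theta\big(\mathbb P(J\text{ is critical for }n)-T^{-4}\big),\qquad
\mathbb Ew_J(F_J)\le\theta(\mathbb E\delta_J+T^{-4}).
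$$

Let $H(n)$ be the number of windows critical for $n$. Summing over scales yields

$$
\mathbb EH(n)\le2\Lambda^2/\theta+2\Gamma+6T^{-3}. \tag{5}
$$

*Step 2 (Regret of the incumbent).* Fix an optimal benchmark and cut its segments at the multiples of $\Delta$. This gives at most $S+T/\Delta$ pieces.

Suppose a piece $I$ uses expert $n$ and contains $h$ windows critical for $n$. These windows are disjoint, and each has advantage below $2r$. Deleting them leaves at most $h+1$ intervals, each a disjoint union of at most $2\Lambda$ windows. Each of the latter has advantage below $r$, since otherwise it would contain a further critical window. Hence $A_I(n)\le3\Lambda r(h+1)$.

The benchmark uses at most $M$ experts, so (5) gives

$$
\mathbb E\sum_td_t(n_t)\le3\Lambda r\Big(S+\frac T\Delta+\frac{2M\Lambda^2}\theta\Big)+6\Lambda rM\Gamma+C. \tag{6}
$$

*Step 3 (Each $\delta_J$ is small).* Rank the experts by decreasing $\sum_{t\in J}g_t(n)$. This ranking is deterministic. Let $U$ be the shortest initial segment with $w_J(U)\ge\Lambda/m$. Except with probability $e^{-\Lambda}$, the incumbent samples some $n'\in U$ for $J$.

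On the event of Lemma 1, inequality (1) gives $A_J(n')\le r/16+r/12<r/2$. Every expert counted by $\delta_J$ then precedes $n'$. Therefore

$$
\mathbb P(\delta_J>\Lambda/m)\le2T^{-4}. \tag{7}
$$

*Step 4 (Gain of the challenger).* Call $J$ a *success* if the challenger samples for $J$ an expert with $A_J(n)\ge r/2$. By (I2), (7) and $1-(1-\delta)^m\ge m\delta/(1+m\delta)$,

$$
\mathbb P(J\text{ is a success})\ge\frac m{2\Lambda}\big(\mathbb E\delta_J-2T^{-4}\big).
$$

Fix a scale that contributes at least $\Gamma/\Lambda$ to $\Gamma$, and let $s$ be its number of successes. Let $b_t'$ be the challenger's distribution, and put $\Pi=\sum_t(b_t'(Y_t)-b_t(Y_t))$.

Apply Lemma 1 to the successful slot on each success, and to the slot holding $b_t$ on each of the at most $s+1$ remaining intervals. With probability at least $1-T^{-4}$,

$$
\Pi\ge\frac{sr}2-\frac{(2s+1)r}{16}-4\eta\Lambda mT\ge\frac{sr}4-r-4\eta\Lambda mT .
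$$

We always have $\Pi\ge-T$ and $sr/2\le T$. Hence

$$
\frac14\mathbb E\Pi\ge\frac{rm\Gamma}{32\Lambda^2}-r-\eta\Lambda mT-C. \tag{8}
$$

Since $m=192M\Lambda^3$, the first term on the right equals $6\Lambda rM\Gamma$.

*Step 5 (Combining the bounds).* The expected reward of RC-OEL equals $\mathbb E\sum_tb_t(Y_t)+\mathbb E\Pi/4$ minus the audit losses. By Lemma 2, these losses total at most $\theta\Lambda\eta T(\kappa+600\sigma\Lambda^2)$.

The terms containing $\Gamma$ in (6) and (8) cancel. Since $T/\Delta\le1+2\eta^2T(m+24\sigma\Lambda)$, we obtain

$$
R\le C\Lambda^5\Big(\frac S\eta+(M+\sigma)\eta T+\frac M{\theta\eta}+\theta\eta\kappa T\Big).
$$

The first two terms in parentheses total at most $C\Lambda^2(\sqrt{(M+\sigma)ST}+S\kappa)$. Since $M\le S$, the last two total at most $S/\eta+2\sqrt{MKT}$ for probing, and at most $S/\eta+2\Lambda M/\rho$ for querying.

The querying version requests a label with probability at most $\Lambda\theta\eta\le\rho/2$ in each round, so it respects the budget. ∎

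### D. Proof of Proposition 1

Keep weights $q_t$ on the experts, initially uniform. Put $s_t=\sum_nq_t(n)\xi_n(t)$ and predict from $p_t=(1-\gamma)s_t+\gamma/K$, where $\gamma\le1/2$. A class $k\in Y_t$ is seen to be correct with probability $o_t^k=\rho+(1-\rho)p_t^k\ge\max\{\rho,p_t^k\}$.

Let $\hat g_t(n)$ be the sum of $\xi_n^k(t)/o_t^k$ over the classes seen to be correct. It is unbiased and at most $1/\max\{\rho,\gamma/K\}$. By Jensen's inequality,

$$
\mathbb E_t\sum_nq_t(n)\hat g_t(n)^2\le\sum_{k\in Y_t}s_t^k/o_t^k\le2\sigma_\rho .
$$

Fix $0<\lambda\le\max\{\rho,\gamma/K\}$. Multiply the weights by $e^{\lambda\hat g_t(n)}$, normalize, and mix in the uniform distribution with weight $1/T$. As in Appendix A, every interval $I$ and expert $n$ satisfy

$$
\lambda\sum_{t\in I}\hat g_t(n)\le\Lambda+\sum_{t\in I}\ln\sum_{n'}q_t(n')e^{\lambda\hat g_t(n')}.
$$

Use $e^x\le1+x+x^2$ on $[0,1]$, sum over the benchmark's segments, and take expectations. This gives $R\le S\Lambda/\lambda+2\lambda\sigma_\rho T+\gamma T$.

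If $\rho>0$, the choice $\gamma=0$ and $\lambda=\min\{\rho,\sqrt{S/(\sigma_\rho T)}\}$ gives the bound with $S/\rho$. The choice $\lambda=\sqrt{S/(KT)}$ and $\gamma=K\lambda$ gives the bound with $\sqrt{SKT}$, which is trivial if $K\lambda>1/2$. ∎

### E. Proof of Theorem 2

An active learner can imitate passive labels, so $R^\star_{\rm act}\le R^\star_{\rm pas}$.

*Upper bounds.* The assumptions give $SK\le\sqrt{ST}$. If $M\ge K$, or if the minimum containing $S/\rho$ is attained by $S/\rho$, use Proposition 1. Otherwise use the probing version for (3), and the better version of RC-OEL for (2).

*A basic lower bound.* Take two constant experts and fair-coin labels. On each of $S$ segments of length at least $\lfloor T/S\rfloor$, the better expert is ahead of any learner by $\Omega(\sqrt{T/S})$ in expectation. This gives regret $c\sqrt{ST}$, even with all labels.

*Construction.* We hide a good class behind a default class, as in [7]. Fix integers $P,s\ge1$ and $4\le k\le K-1$ with $2Ps+1\le S$. Use classes $0,\dots,k$. A default expert always predicts $0$. A family $\mathcal F$ of deterministic experts, specified below, predicts in $\{1,\dots,k\}$. All other experts copy the default.

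In each of two cases we prove the lower bound

$$
c\min\{\sqrt{PkT},\,Ps/\rho\}. \tag{9}
$$

Put $\ell=\lfloor\min\{\sqrt{PkT/8}/(Ps),\,1/(8\rho)\}\rfloor$. If $\ell=0$, then (9) is $O(S)$ and follows from the basic bound. Otherwise put $B=\lfloor T/(Ps\ell)\rfloor$. Since $Ps\ell\le\sqrt{PkT/8}\le T$,

$$
B\ge\frac T{2Ps\ell},\qquad kB\ge4s\ell,\qquad B\ge\sqrt{\frac{2T}{Pk}}. \tag{10}
$$

Draw independent *quiet labels* $y_t^0$, equal to $0$ with probability $1/3$ and otherwise uniform on $\{1,\dots,k\}$. Divide time into $P$ phases. Each phase has $s$ sections, and each section has $B$ cells of length $\ell$. Leftover rounds keep their quiet labels.

Independently for each phase, choose a uniform $n^\star\in\mathcal F$ and one uniform cell, the *burst*, in each section. Write $n^\star(t)$ for the prediction of $n^\star$. With probability $1/2$ the phase stays quiet. Otherwise it is *marked*, and every nonzero label in a burst is replaced by $n^\star(t)$.

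The benchmark follows $n^\star$ in marked bursts and the default elsewhere. It has at most $2Ps+1$ segments and $1+\min\{P,|\mathcal F|\}$ experts. Given the hidden choices, it predicts the most likely class in every round. A nonzero prediction in a quiet phase costs at least $1/6$ in expectation. A prediction other than $n^\star(t)$ in a marked burst costs at least $1/3$.

Fix a phase, and let $x$ be its expected number of nonzero predictions given that it is quiet. We will show that, given that it is marked, the learner never predicts $n^\star(t)$ in a burst with probability at least

$$
1-u-\frac{2x}{kB}, \tag{11}
$$

where the numbers $u$ average at most $1/2$ over the phases. By (10), the regret of the phase is then at least

$$
\frac12\Big[\frac x6+\frac{s\ell}3\Big(1-u-\frac{2x}{kB}\Big)\Big]\ge\frac{s\ell(1-u)}6 .
$$

The total is at least $Ps\ell/12$, which proves (9).

Say that a run *touches* a burst if, in some round of the burst, it predicts a nonzero class equal to $n^\star(t)$ or $y_t^0$.

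*Case 1 (Active labels, $s=1$).* Let $\mathcal F$ consist of the $k$ constant experts. The run on the quiet phase is independent of the burst and of $n^\star$. It touches the burst with probability at most $2x/(kB)$. It requests a label there with probability at most $u=Q/B$, where $Q$ is its expected number of requests in the phase. If neither happens, the quiet and marked runs coincide, which proves (11).

Each phase is quiet with probability $1/2$, so the values $Q$ sum to at most $2\rho T$. By (10), the average of $u$ is at most $4\rho\ell\le1/2$.

*Case 2 (Passive labels).* Let $k$ be a power of two and $j=\lceil\ln S\rceil$. Identify the rounds with distinct elements of a field of characteristic two and size less than $2T$. Let $\mathcal F$ be the polynomials of degree at most $j$, with values truncated to $\log_2k$ bits. Then $|\mathcal F|\le(2T)^{j+1}<N$, and the predictions of $n^\star$ in any $j+1$ rounds are independent and uniform.

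Define a hybrid stream $\mathsf H$ by making the replacements only in the first $j$ labeled rounds of each burst. Some burst has more than $j$ labeled rounds with probability at most $s(\rho\ell)^{j+1}\le1/4$. If none does, and the run on $\mathsf H$ touches no burst, then this run coincides with the marked run.

Let $\mathsf H_i$ make these replacements only in burst $i$. Condition on $n^\star$ and the labeled times. In any one section, the likelihood ratio of the hybrid labels to the quiet labels is an average of $B$ independent variables with mean $1$ and values in $[0,k^j]$. Their total variation distance is therefore at most $\sqrt{k^j/B}$. Sections are conditionally independent. Conditioning also on all variables of section $i$, we see that the probabilities of touching burst $i$ under $\mathsf H$ and $\mathsf H_i$ differ by at most $s\sqrt{k^j/B}$.

Under $\mathsf H_i$, at most $j$ values of $n^\star$ are used. Given the labeled times and the position of the burst, the labels thus have exactly the quiet law. Given also the labels before round $t$, the value $n^\star(t)$ is uniform and $y_t^0$ has its original law. So burst $i$ is touched with probability at most $2x_i/(kB)$, where $x_i$ is the contribution of section $i$ to $x$.

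Summing over $i$ proves (11) with $u=1/4+s^2\sqrt{k^j/B}$. By (10), $u\le1/2$ whenever $T\ge128S^8K^{2j+1}$, which our assumption ensures.

*Choice of parameters.* Let $P_0=\lfloor(S-1)/2\rfloor\ge S/4$ and $P_1=\min\{M-1,P_0\}\ge M/4$.

- Case 1 with $P=P_0$ and $k=M'-1$ gives $c\min\{\sqrt{M'ST},S/\rho\}$.
- Case 1 with $P=P_1$ and $k=K-1$ gives $c\min\{\sqrt{MKT},M/\rho\}$.
- Case 2 with $P=P_1$, $s=\lfloor P_0/P_1\rfloor$ and $k$ the largest power of two below $K$ gives $c\min\{\sqrt{MKT},S/\rho\}$.

Each benchmark uses at most $M$ experts. If a choice has $k<4$, its bound already follows from the basic bound. Together with the basic bound, the first two items prove (2), and the first and third prove (3). ∎

### F. Proofs of Theorem 3 and Corollary 1

We use pairs of classes as in [13], together with the method of moment matching (see, e.g., [14]).

*Two distributions.* In each part we choose distributions $\nu_0,\nu_1$ on $(-\infty,1]$ and put $\pi=\nu_1(\{1\})$.

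For Part 1, let $\nu_0$ be the point mass at $0$, and let $\nu_1$ be uniform on $\{-1,1\}$.

For Part 2, let $j=\lceil C\ln S\rceil$ and $W\sim\mathrm{Bin}(2j,1/2)-j$. Let $\nu_0$ and $\nu_1$ be the laws of $1-2W^2$ given that $W$ is odd and even, respectively. The $2j$-th finite difference annihilates polynomials of degree below $2j$, so the moments of order below $j$ agree. Moreover, $\nu_0$ is supported on negative numbers, both supports lie in $[-2j^2,1]$, and $\pi=2\binom{2j}j4^{-j}\ge j^{-1/2}$.

If $\sigma_\rho<64/\pi$, the basic bound of Appendix E proves the claim. Otherwise let $k$ be the largest power of two not exceeding $\sigma_\rho/2$. Then $k\ge16/\pi$.

*The stream.* Form $k$ pairs of classes. In each round, one uniformly chosen class of each pair is correct, independently. Use experts $0,\dots,N_0$, where $N_0=\lceil16Sk^2/\pi\rceil$, and let all others copy expert $0$.

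Expert $n$ predicts in pair $h_t(n)$. The maps $h_t$ cycle through a pairwise independent family of size $O(N_0^2)$, such as truncated affine maps over a binary field. Take $S$ blocks of a common length $\ell\ge T/(2S)$ divisible by the size of this family. In leftover rounds no class is correct.

Choose $n^\star$ uniformly from $\{1,\dots,N_0\}$. In each block, independently draw $\beta_{n^\star}\sim\nu_1$ and $\beta_n\sim\nu_0$ for the other $n\ge1$, and set $\beta_0=0$. Expert $n$ predicts the correct class of its pair with probability $1/2+\varepsilon\beta_n$, independently. With $L=4\ell/k$, we take

$$
\varepsilon=\frac1{8S^{1/4}\sqrt L}\quad\text{in Part 1},\qquad\varepsilon=\frac1{8j^2\sqrt L}\quad\text{in Part 2}.
$$

The benchmark follows $n^\star$ when $\beta_{n^\star}=1$ and expert $0$ otherwise. Its expected reward is $S\ell(1/2+\pi\varepsilon)$. The learner's conditional probability of being correct is at most $1/2+\varepsilon$ when it plays in the pair of $n^\star$, and at most $1/2$ otherwise. In Part 2, this uses that it is a weighted ensemble.

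*Few experts are observed often.* Fix a set of $k^2$ experts, and let $c_{t,p}$ of them lie in pair $p$. By pairwise independence, the block average of $\sum_p(c_{t,p}-k)^2$ is at most $k^2$. So the block average of $\max_pc_{t,p}$ is at most $2k$. Whatever the learner does, fewer than $k^2$ experts therefore lie in the played pair more than $2\ell/k$ times in a block. Call an expert *heavy* if this happens in some block. There are at most $Sk^2$ heavy experts.

Since $\rho\le1/k$, some block has more than $2\ell/k$ labeled rounds with probability at most $Se^{-\ell/(3k)}\le\pi/16$.

*Unobserved pairs.* A pair is *observed* if it is played or the round is labeled. In Part 1, the advice of experts $0,\dots,N_0$ consists of independent fair bits, whatever $\beta_{n^\star}$ is.

In Part 2, the observed pairs are determined before the advice is seen, and we replace the advice in all other pairs by fair bits. Given the coefficients, the $\chi^2$-divergence of one pair's advice from fair bits is the sum of $\prod_{n\in U}(2\varepsilon\beta_n)^2$ over its nonempty sets $U$ of experts of even size. This is at most $\cosh(N_0/L)-1\le(N_0/L)^2$. By the chain rule and Pinsker's inequality, the replacement changes the law of the run by at most $\sqrt{kT}\,N_0/L$ in total variation. For $T\ge(SK)^C$, this is at most $\pi/16$.

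*Coupling.* In both parts, $\beta_{n^\star}$ now affects the run only through the correctness bits of $n^\star$ in rounds where its pair is observed. Read these bits successively from one tape per block.

When $\beta_{n^\star}\sim\nu_a$, let $f_a$ be the density of the first $L$ bits with respect to fair bits. Let $m_d(\nu)$ denote the $d$-th moment. Parseval's identity gives

$$
\|f_1-f_0\|_2^2=\sum_d\binom Ld(2\varepsilon)^{2d}\big(m_d(\nu_1)-m_d(\nu_0)\big)^2 .
$$

In Part 1, $f_0=1$, and the $\chi^2$-divergence over all $S$ tapes is at most $\cosh^S(4\varepsilon^2L)-1\le e^{1/512}-1$. In Part 2, the sum is at most $4\sum_{d\ge j}4^{-d}$, so the total variation over all tapes is at most $S2^{1-j}$.

In either part, except with probability $\pi/16$, we can couple the first $L$ bits of every tape with those of a *null run* in which $\beta_{n^\star}\sim\nu_0$. The null run is independent of $n^\star$, so $n^\star$ is heavy in it with probability at most $Sk^2/N_0\le\pi/16$.

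The four exceptional events have total probability at most $\pi/4$. Outside them, at most $L$ bits of each tape are read and the runs coincide. The learner then plays the pair of $n^\star$ in at most a fraction $2/k\le\pi/8$ of the block rounds. The expected regret is thus at least $\pi\varepsilon S\ell/2$. Substituting $\varepsilon$, $k\ge\sigma_\rho/4$ and $\ell\ge T/(2S)$ proves both parts. ∎

*Proof of Corollary 1.* The lower bound combines Theorem 3 with (3), since single-label streams are allowed for every $\sigma$.

For the upper bound, use Proposition 1 if $M\ge K$ or the minimum equals $S/\rho$. Otherwise $S/\rho>\sqrt{ST}\ge SK$, so $\sigma_\rho=\sigma$, and the probing version of RC-OEL gives the claim. ∎
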